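\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Krylov Break Times from the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Lanczos recursion stopped after $m$ steps reproduces the survival amplitude of a quantum state, within a tolerance $\epsilon$, up to a break time $t_\ast(m;\epsilon)$. Matsuura, Kawamura, Salfi, and Iso proved that
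\[
   t_\ast(m;\epsilon)\ge\tau_m[1-o(1)],\qquad \tau_m=\sum_{j<m}\frac1{b_j},
\]
for fixed $\epsilon$ and hoppings $b_j$ bounded above and away from zero. Their proof establishes a Lieb--Robinson bound on finite chains, extends it to the half-line, and inserts it twice into Duhamel's formula. We give a proof that uses a single weighted norm. The sum and the difference of the exact and truncated states obey the same equation to the left of the cut, and the parallelogram law conserves their total squared norm. Giving them opposite exponential weights bounds the error directly. For any self-adjoint Jacobi operator, any depth $m$ before the chain terminates, and $0<\epsilon<2$, the result is
\[
   t_\ast(m;\epsilon)\ge\tau_m-\Big(\frac{9}{32}\sum_{j<m}\frac1{b_j^3}\Big)^{1/3}\Big(\log\frac2\epsilon\Big)^{2/3}.
\]
This implies the original theorem and removes a logarithm of $\tau_m$ from its correction term. The one-way Lieb--Robinson bound is a special case of the same estimate.
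\end{abstract}

\section{Introduction}\label{sec:intro}

The Lanczos recursion turns a Hamiltonian $H$ and a normalized state $|v_0\rangle$ into a particle hopping on a chain. A computation can keep only finitely many sites of this chain. How long does it take for the missing sites to be noticed?

Let $J$ be the Jacobi operator of the chain and $J_m$ its restriction to the first $m$ sites. The exact survival amplitude and its Krylov approximation are
\begin{equation}
   A(t)=\langle v_0|\e^{-\ii tH}|v_0\rangle=\langle0|\e^{-\ii tJ}|0\rangle,
   \qquad A_m(t)=\langle0|\e^{-\ii tJ_m}|0\rangle.
\end{equation}
We compare them through the quantity introduced by Matsuura, Kawamura, Salfi, and Iso~\cite{MKSI}.

\begin{definition}[Break time]
The break time at tolerance $\epsilon>0$ is
\begin{equation}
   t_\ast(m;\epsilon)=\inf\Big\{t\ge0\colon\max_{0\le s\le t}|A(s)-A_m(s)|>\epsilon\Big\},
\end{equation}
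with $\inf\emptyset=\infty$.
\end{definition}

\noindent
Write $b_j$ for the hopping between sites $j$ and $j+1$. The main result of~\cite{MKSI} concerns infinite chains with $0<\inf_jb_j\le\sup_jb_j<\infty$. It states that, for fixed $\epsilon$ and $m\to\infty$,
\begin{equation}
   t_\ast(m;\epsilon)\ge\tau_m[1-o(1)],\qquad \tau_m=\sum_{j=0}^{m-1}\frac1{b_j}.\label{eq:main}
\end{equation}
We give a shorter proof of~\eqref{eq:main}, in a form that is explicit at finite $m$ (Proposition~\ref{prop:lower}). The upper bound on the hoppings can be replaced by the weaker condition $\tau_m\to\infty$.

The idea is to follow the sum $u$ and the difference $v$ of the exact and truncated states. At time zero, $u$ sits at the origin and $v$ vanishes. The error we want is the value of $v$ at the origin at time $t$. The total $\|u\|^2+\|v\|^2$ is constant, and only the cut can transfer norm from $u$ to $v$. We therefore use a weight that increases from the origin to the cut along $u$, and keeps increasing from the cut back to the origin along $v$. One differential inequality for this weighted norm covers the whole round trip.

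\paragraph{Relation to previous work.}
The Jacobi representation goes back to Lanczos~\cite{Lanczos}. Error bounds for the Krylov exponential in terms of the spectral width were given by Hochbruck and Lubich~\cite{HL}, and related truncation estimates are known for chain representations of quantum baths~\cite{dVSW,WP}. Ruffinelli, Fortes, Wisniacki, and Larocca~\cite{RFWL} interpreted the Krylov error as an echo on the chain. More recently, Martinez-Azcona et al.~\cite{MMCM} bounded one-way propagation by products of the hoppings.

The closest work is~\cite{MKSI}, to which the transport time $\tau_m$, the theorem~\eqref{eq:main}, and the constant $9/32$ in its correction are due. The proof there has four stages: a Lieb--Robinson bound~\cite{LR} on finite chains, its passage to the half-line by strong resolvent convergence, a Duhamel convolution of two propagators, and an asymptotic optimization of the resulting bound. The companion paper~\cite{QKL} carries the method over to operator dynamics. Our proof needs one estimate of the same size as the first stage. The limit and the convolution disappear, and the optimization becomes the exact minimization of a cubic polynomial.

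The individual tools are classical. Exponential weights are the method of Combes and Thomas~\cite{CT} and Agmon~\cite{Agmon}, used on graphs by Davies~\cite{Davies}. The $\arsinh$ weights that we choose appear, for one-way propagation, in Appendix~A.1 of~\cite{MKSI}. Passing to a sum and a difference is a form of the method of images, and reflected Jacobi matrices are familiar from averaged Gauss quadrature~\cite{Spalevic}. Our contribution is to put opposite weights on the sum and the difference, so that the truncation error is estimated in one step.

Section~\ref{sec:jacobi} sets up the chain, Section~\ref{sec:weighted} states the weighted estimate, and Section~\ref{sec:roundtrip} deduces the break-time bound. Section~\ref{sec:implications} gives two consequences, and Section~\ref{sec:conclusion} concludes. The weighted estimate is proved in Appendix~\ref{app:proof}, and Appendix~\ref{app:compare} compares our bounds with those of~\cite{MKSI}.

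\section{Jacobi chain and transport time}\label{sec:jacobi}

This section records what the exact and truncated evolutions have in common. In the orthonormal Lanczos basis $|0\rangle,|1\rangle,\dots$,
\begin{equation}
   J|n\rangle=b_{n-1}|n-1\rangle+\alpha_n|n\rangle+b_n|n+1\rangle,
\end{equation}
where $\alpha_n\in\R$, $b_j>0$ on every bond, and terms referring to absent sites are omitted. The chain may be finite or infinite. We assume that $J$ is self-adjoint with the basis vectors in its domain, which is automatic for bounded coefficients. We fix $m\ge1$ such that site $m$ exists; otherwise nothing is truncated. Set
\begin{equation}
   \rho(n,k)=\sum_{j=\min(n,k)}^{\max(n,k)-1}\frac1{b_j},\qquad
   \tau_m=\rho(0,m),\qquad \sigma_m=\sum_{j=0}^{m-1}\frac1{b_j^3}.
\end{equation}
Here $\rho$ is the transport metric of~\cite{MKSI}.

Let $\psi(t)=\e^{-\ii tJ}|0\rangle$ and $\phi(t)=\e^{-\ii tJ_m}|0\rangle$, and extend $\phi$ by $\phi_n=0$ for $n\ge m$. Both are unit vectors, and both satisfy
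\begin{equation}
   \ii\dot f_n=b_{n-1}f_{n-1}+\alpha_nf_n+b_nf_{n+1},\qquad 0\le n<m.\label{eq:left}
\end{equation}
For $\phi$, the equation at $n=m-1$ holds because $\phi_m=0$. Apart from their initial values, these two facts are all that the proof of~\eqref{eq:main} uses.

\section{A weighted bound for two waves}\label{sec:weighted}

We now state the one estimate on which the argument rests. Assign a length $\theta_j\ge0$ to each bond $j=0,\dots,m-1$, and let
\begin{equation}
   F_n=\sum_{j=n}^{m-1}\theta_j\quad(n<m),\qquad F_n=0\quad(n\ge m).
\end{equation}
Thus $F_n$ is the distance that remains to the cut. Put $s_j=b_j\sinh\theta_j$ for $0\le j<m$, put $s_{-1}=s_m=0$, and define
\begin{equation}
   \Omega=\max_{0\le n\le m}(s_{n-1}+s_n).
\end{equation}

\begin{theorem}[Two-wave bound]\label{thm:weighted}
Let $u(t)$ and $v(t)$ be square-summable sequences that satisfy~\eqref{eq:left} for all $t\in\R$, and suppose that $\|u(t)\|^2+\|v(t)\|^2$ is constant. Then
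\begin{equation}
   E(t)=\sum_{n\ge0}\Big(\e^{-2F_n}|u_n(t)|^2+\e^{2F_n}|v_n(t)|^2\Big)
\end{equation}
satisfies $E(t)\le\e^{2\Omega|t|}E(0)$.
\end{theorem}

\noindent
The proof, in Appendix~\ref{app:proof}, is one summation by parts. Since the weights equal $1$ from site $m$ onward, $E$ differs from the conserved total by a finite sum over $n<m$. Equation~\eqref{eq:left} is enough to differentiate that sum. This is why an infinite chain requires no limiting argument.

Taking $v=0$ gives Theorem~1 of~\cite{MKSI}. We include it for completeness; the break-time bound does not depend on it. For $\lambda>0$ let
\begin{equation}
   \Omega_\lambda=\sup_r\Big(b_{r-1}\sinh\frac{\lambda}{b_{r-1}}+b_r\sinh\frac{\lambda}{b_r}\Big),
\end{equation}
where $r$ runs over all sites and absent bonds are omitted.

\begin{corollary}[Lieb--Robinson bound]\label{cor:LR}
Suppose that $b=\inf_jb_j>0$. For all sites $n,k$, all $t\in\R$, and all $\lambda>0$,
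\begin{equation}
   |\langle k|\e^{-\ii tJ}|n\rangle|\le\exp\{-\lambda\rho(n,k)+\Omega_\lambda|t|\}.
\end{equation}
If the chain has at least three sites, then $\Omega_\lambda/\lambda\to2$ as $\lambda\to0$.
\end{corollary}

\begin{proof}
For $n<k$, apply Theorem~\ref{thm:weighted} with $m=k$, $\theta_j=\lambda/b_j$, $u=\e^{-\ii tJ}|n\rangle$, and $v=0$. Then $\Omega\le\Omega_\lambda$, $E(0)=\e^{-2\lambda\rho(n,k)}$, and $E(t)\ge|u_k(t)|^2$. The case $n>k$ follows by taking adjoints, and $n=k$ is trivial. The limit follows from $2\lambda\le\Omega_\lambda\le2b\sinh(\lambda/b)$.
\end{proof}

\section{The round trip and the break time}\label{sec:roundtrip}

To estimate the truncation error, we apply Theorem~\ref{thm:weighted} to
\begin{equation}
   u=\psi+\phi,\qquad v=\psi-\phi.
\end{equation}
Both satisfy~\eqref{eq:left} by linearity. The parallelogram law supplies the other hypothesis:
\begin{equation}
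   \|u\|^2+\|v\|^2=2\|\psi\|^2+2\|\phi\|^2=4.
\end{equation}
Initially $u=2|0\rangle$ and $v=0$, so $E(0)=4\e^{-2F_0}$. At any time, keeping only the term containing $v_0$ gives $E(t)\ge\e^{2F_0}|A(t)-A_m(t)|^2$. Hence
\begin{equation}
   |A(t)-A_m(t)|\le2\exp\{-2F_0+\Omega|t|\}.\label{eq:roundtrip}
\end{equation}
The round-trip length $2F_0$ is already in the exponent. It remains only to choose the $\theta_j$.

\begin{proposition}[Break-time lower bound]\label{prop:lower}
In the setting of Section~\ref{sec:jacobi}, for $|t|\le\tau_m$,
\begin{equation}
   |A(t)-A_m(t)|\le2\exp\Bigg\{-\sqrt{\frac{32\,(\tau_m-|t|)^3}{9\,\sigma_m}}\Bigg\}.\label{eq:front}
\end{equation}
Consequently, for $0<\epsilon<2$,
\begin{equation}
   t_\ast(m;\epsilon)\ge\tau_m-\Big(\frac{9\,\sigma_m}{32}\Big)^{1/3}\Big(\log\frac2\epsilon\Big)^{2/3}.\label{eq:break}
\end{equation}
In particular,~\eqref{eq:main} holds for every fixed $\epsilon>0$ on any infinite chain with $\inf_jb_j>0$ and $\tau_m\to\infty$.
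\end{proposition}

\begin{proof}
For $q\ge0$ choose $\theta_j=\arsinh(q/b_j)$. Then $s_j=q$ for $0\le j<m$, so $\Omega\le2q$. Integrating $(1+x^2)^{-1/2}\ge1-x^2/2$ gives $\arsinh x\ge x-x^3/6$ for $x\ge0$, so $F_0\ge q\tau_m-q^3\sigma_m/6$. The exponent in~\eqref{eq:roundtrip} is therefore at most
\begin{equation}
   -2q(\tau_m-|t|)+\tfrac13q^3\sigma_m.
\end{equation}
Taking $q^2=2(\tau_m-|t|)/\sigma_m$ gives~\eqref{eq:front}. That bound is at most $\epsilon$ whenever $|t|$ does not exceed the right side of~\eqref{eq:break}, which proves~\eqref{eq:break}.

If $b=\inf_jb_j>0$, then $\sigma_m\le\tau_m/b^2$, so the correction in~\eqref{eq:break} is $O(\tau_m^{1/3})$ at fixed $\epsilon$. This gives~\eqref{eq:main} when $\tau_m\to\infty$. For $\epsilon\ge2$ the break time is infinite, because $|A-A_m|\le2$.
\end{proof}

\noindent
The hypothesis $\sup_jb_j<\infty$ of~\cite{MKSI} implies $\tau_m\to\infty$, so Proposition~\ref{prop:lower} contains their theorem.

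\section{Implications for Krylov simulation}\label{sec:implications}

\subsection{A certified stopping rule}

The right side of~\eqref{eq:break} involves only $b_0,\dots,b_{m-1}$. One can accumulate $\tau_m$ and $\sigma_m$ during the recursion and stop once that expression reaches a target time $T$. In exact arithmetic, the error is then at most $\epsilon$ throughout $[-T,T]$. No information about the uncomputed part of the chain is required.

The rule is sufficient but need not be necessary, and we claim no upper bound on $t_\ast$. Indeed, the December 2026 revision of~\cite{MKSI} shows that $t_\ast/\tau_m\to\infty$ at fixed tolerance on the free chain.

\subsection{Growing hoppings}

Proposition~\ref{prop:lower} also applies to unbounded hoppings, such as the linear profiles studied in operator growth. For example, if $b_j=\gamma(j+1)$ with $\gamma>0$, then $\tau_m\ge\gamma^{-1}\log m$ and $\sigma_m\le\zeta(3)/\gamma^3$. For $0<\epsilon<2$ this gives
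\begin{equation}
   \gamma\,t_\ast(m;\epsilon)\ge\log m-\Big(\frac{9\,\zeta(3)}{32}\Big)^{1/3}\Big(\log\frac2\epsilon\Big)^{2/3}.
\end{equation}
Here the correction is independent of $m$.

\section{Conclusion}\label{sec:conclusion}

The break-time theorem of~\cite{MKSI} follows from two elementary facts: the exact and truncated states are unit vectors, and they solve the same equation to the left of the cut. Their sum and difference form the outward and return legs of the round trip, and one weighted norm controls both legs. The resulting bound~\eqref{eq:break} is explicit and depends only on the hoppings already computed.

\appendix

\section{Proof of the two-wave bound and comparison of estimates}

\subsection{The two-wave bound}\label{app:proof}

Let $f$ satisfy~\eqref{eq:left}. Put $I_j=2b_j\,\mathrm{Im}(\bar f_jf_{j+1})$ for $0\le j<m$, and $I_{-1}=0$. Since $\alpha_n$ is real,~\eqref{eq:left} gives $\frac{\dd}{\dd t}|f_n|^2=I_n-I_{n-1}$ for $n<m$.

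Let $w_n=\e^{\pm F_n}$, with either fixed sign. Then $w_m=1$ and $|w_j^2-w_{j+1}^2|=2w_jw_{j+1}\sinh\theta_j$. Summing by parts and using $2xy\le x^2+y^2$, we obtain
\begin{align}
   \Big|\frac{\dd}{\dd t}\sum_{n<m}(w_n^2-1)|f_n|^2\Big|
   &=\Big|\sum_{j<m}(w_j^2-w_{j+1}^2)I_j\Big|\nonumber\\
   &\le2\sum_{j<m}s_j\big(w_j^2|f_j|^2+w_{j+1}^2|f_{j+1}|^2\big)
   \le2\Omega\sum_{n\ge0}w_n^2|f_n|^2.\label{eq:parts}
\end{align}
Now write
\begin{equation}
   E=\|u\|^2+\|v\|^2+\sum_{n<m}(\e^{-2F_n}-1)|u_n|^2+\sum_{n<m}(\e^{2F_n}-1)|v_n|^2.
\end{equation}
The sum of the first two terms is constant. Applying~\eqref{eq:parts} to the other two gives $|\dot E|\le2\Omega E$, and hence $E(t)\le\e^{2\Omega|t|}E(0)$. \qed

\subsection{Comparison with the earlier finite-depth bounds}\label{app:compare}

This subsection is not needed for Proposition~\ref{prop:lower}. It shows that the two quantitative estimates accompanying~\eqref{eq:main} in~\cite{MKSI} are also recovered. We assume $0<b=\inf_jb_j\le\sup_jb_j<\infty$ and $0<\epsilon<2$, and write $M=m-1$ for the last retained site.

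The first estimate is the Airy-edge correction, stated there for large $M$:
\begin{equation}
   t_\ast(m;\epsilon)\ge\tau_M-\Big(\frac{9\,\tau_M}{32\,b^2}\Big)^{1/3}\Big(\log\frac{b_M\tau_M}{\epsilon}\Big)^{2/3}.\label{eq:oldairy}
\end{equation}
Choosing $\theta_M=0$ in the proof of Proposition~\ref{prop:lower} gives~\eqref{eq:break} with $\tau_M,\sigma_M$ in place of $\tau_m,\sigma_m$. Since $\sigma_M\le\tau_M/b^2$, we obtain~\eqref{eq:oldairy} with $b_M\tau_M$ replaced by $2$. This is an improvement for all large $M$.

The second estimate is the intermediate bound
\begin{equation}
   |A(t)-A_m(t)|\le b_Mt\,\exp\{-\lambda(\tau_M+\tau_m)+\Omega_\lambda t\},\qquad t\ge0,\label{eq:oldduhamel}
\end{equation}
whose value at a finite $t_\ast$ gives the implicit inequality in Proposition~1 of~\cite{MKSI}. With $\theta_j=\lambda/b_j$, Eq.~\eqref{eq:roundtrip} gives $2\exp\{-2\lambda\tau_m+\Omega_\lambda t\}$. This is smaller whenever $b_Mt\ge2$, and so at $t=t_\ast$ for all large $m$.

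For shorter times,~\eqref{eq:oldduhamel} can be the smaller of the two. It follows from~\eqref{eq:parts} by a differential version of the Duhamel argument in~\cite{MKSI}. Keep $\theta_j=\lambda/b_j$ and $v=\psi-\phi$, and let $V^2=\sum_n\e^{2F_n}|v_n|^2$. We have $\|v\|^2=2-2\,\mathrm{Re}\langle\phi|\psi\rangle$, while~\eqref{eq:left} gives $\frac{\dd}{\dd t}\langle\phi|\psi\rangle=-\ii b_M\bar\phi_Mv_m$. Together with~\eqref{eq:parts} and $|v_m|\le V$, this yields
\begin{equation}
   \frac{\dd}{\dd t}V^2\le2\Omega_\lambda V^2+2b_M|\phi_M|\,V.
\end{equation}
Corollary~\ref{cor:LR} for $J_m$ gives $|\phi_M(t)|\le\e^{-\lambda\tau_M+\Omega_\lambda t}$. Integrating from $V(0)=0$, we find $V(t)\le b_Mt\,\e^{-\lambda\tau_M+\Omega_\lambda t}$. Since $|A-A_m|\le\e^{-\lambda\tau_m}V$, Eq.~\eqref{eq:oldduhamel} follows for all $t\ge0$.

\end{document}
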